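# A SIMPLER PROOF OF THE CHAIN-OF-THOUGHT LOWER BOUNDS FOR IN-CONTEXT LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear self-attention layer can be iterated by looping it (implicit chain-of-thought, or CoT) or by appending its outputs (explicit CoT). Anonymous (2027) separates the two paradigms with two lower bounds for simulating gradient descent with step size $\eta$ on $N$ examples in dimension $d$. The bounds are $\eta^4Nd$ for implicit CoT on weight prediction and $\eta^2Nd$ for explicit CoT on query prediction. We give proofs that use no matrix moment formulas and no minimization over parameters. The first isolates the lowest-degree term of one derivative of the error. The second is a single conditional variance. We obtain the stated bounds for every layer when $d\ge3$ and $d\ge2$, respectively. The weight bound also holds in every dimension for the layers that the original proof treats. Both original statements are false as printed when $d=1$.

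## 1 INTRODUCTION

Chain-of-thought lets a transformer spread a computation over several steps, either through generated tokens (Wei et al., 2022) or through repeated use of one layer (Saunshi et al., 2025). In-context linear regression allows an exact comparison of the two, with gradient descent (GD) as the target computation (Gatmiry et al., 2024; Huang et al., 2025).

The main result of Anonymous (2027), which we call the *source*, is that each paradigm fails on one of two tasks. Its successful cases are short constructions. The difficulty lies in its Theorem 3.1 and the companion Theorem 4.2. The source proves these by expanding a squared error in the free parameters, evaluating Wishart moments of order up to three, and completing squares.

Table 1: The two lower bounds. Here $\rho\le2$ is the rank of the lower-left $2\times d$ block of the value matrix.

| Task | CoT Paradigm | Source | This paper |
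|---|---|---|---|
| Weight prediction | Implicit | $\eta^4Nd$ | $\eta^4N(N+2)(d-\rho)$ |
| Query prediction | Explicit | $\eta^2Nd$ | $\eta^2Nd(d-1)$ |

This paper contributes the following.

- We prove the weight bound from chi-square moments and two uses of Cauchy–Schwarz. The free parameters drop out by orthogonality, and the higher-degree terms of the error are never evaluated.
- We prove the query bound in a few lines, for every predictor.
- We avoid two gaps in the source's weight argument (Section 3.3), and give counterexamples to both printed statements at $d=1$.

**Scope.** One case of the printed weight bound remains undecided. If $d=\rho=2$, we prove that the error is positive, but not that it is at least $\eta^4Nd$. The source's proof does not reach this case either, since it treats only $\rho=0$.

## 2 PRELIMINARIES

Let $X\in\mathbb R^{N\times d}$ have rows $x_i^\top$, and let $y\in\mathbb R^N$ and $\beta_0,x_q\in\mathbb R^d$. As in the source's lower bounds, all entries are independent standard Gaussians. Fix $\eta\ne0$, put $S=X^\top X$, and define

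$$\beta_{t+1}=\beta_t-\eta(S\beta_t-X^\top y).$$

The linear self-attention layer with value matrix $V$ and key-query matrix $W$ is

$$f(Z)=Z+VZ\,\mathrm{Mask}(Z)^\top WZ,$$

where the mask keeps the first $N$ columns and zeroes the rest. Thus

$$f(Z)=(I+VGW)Z,\qquad G=\sum_{i=1}^N a_ia_i^\top,\tag{1}$$

where $a_i$ is the $i$-th column of $Z$. Implicit CoT replaces $Z$ by $f(Z)$. Explicit CoT appends the last column of $f(Z)$ to $Z$.

## 3 IN-CONTEXT WEIGHT PREDICTION

The input is

$$Z_0=\begin{bmatrix}X^\top&\beta_0\\ y^\top&0\\0&1\end{bmatrix}.$$

The prediction $Z_{[:d,-1]}$ consists of the first $d$ entries of the last column. We pad vectors of $\mathbb R^d$ with two zeros when needed. We write $P$ for the projection onto the first $d$ coordinates, $e_y$ and $e$ for the last two basis vectors, and $a_y=e_y^\top a$.

### 3.1 Implicit CoT

**Theorem 3.1.** *Suppose that $f(Z_0)_{[:d,-1]}\equiv\beta_1$, and put $\Delta=f(f(Z_0))_{[:d,-1]}-\beta_2$. Let $\rho$ be the rank of the lower-left $2\times d$ block of $V$. Then*

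$$\mathbb E\|\Delta\|^2\ge\eta^4N(N+2)(d-\rho).$$

*In particular, $\mathbb E\|\Delta\|^2\ge\eta^4Nd$ whenever $\rho<d$, which is automatic for $d\ge3$.*

The last assertion follows because $\rho\le2$ and $\rho<d$ give $d\le3(d-\rho)$. Exact simulation is impossible in dimension two as well.

**Proposition 3.2.** *Under the same hypothesis, $\mathbb E\|\Delta\|^2>0$ for every $d\ge2$.*

Both proofs are in Appendix B.1.

### 3.2 Explicit CoT

For the other half of the separation, we recall the source's construction. With $V=P$ and $W=-\eta P+\eta e_ye^\top$, the map (1) sends the column $(\beta_t,0,1)$ to $(\beta_{t+1},0,1)$. Appending columns leaves $G$ unchanged, so explicit CoT reproduces every GD step.

### 3.3 Context Overwriting of Implicit CoT

Put $M=I+VGW$. A looped layer sees $MGM^\top$ on its second pass, where GD needs $G$. This is the overwriting identified in the source. It makes the error a polynomial in $G$ with terms of degrees two, three and four. Our proof shows that the quadratic term is large and that the other two cannot cancel too much of it.

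Two steps in the source's proof (its Theorem B.1) cannot be reused. First, it asserts that the first pass leaves the last two rows of $Z_0$ unchanged. This forces $\rho=0$ and does not follow from the hypothesis. Second, it substitutes $(I-\eta S)\beta_0$ for $\beta_1$, omitting $\eta X^\top y$. The omitted term contributes to the part of the error that the source then bounds.

## 4 IN-CONTEXT QUERY PREDICTION

The target at step $t$ is now $\beta_t^\top x_q$, read from the bottom-right entry.

### 4.1 Implicit CoT

The known construction (Von Oswald et al., 2023; Gatmiry et al., 2024) stores residuals in the label row:

$$\begin{bmatrix}X^\top&x_q\\(y-X\beta_t)^\top&-\beta_t^\top x_q\end{bmatrix}.$$

Take $W=\mathrm{diag}(I_d,0)$ and $V=\mathrm{diag}(0,-\eta)$. The layer subtracts $(\beta_{t+1}-\beta_t)^\top x$ from the label of a column with features $x$. It therefore advances $t$ by one, and looping simulates GD up to the output sign.

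### 4.2 Explicit CoT

Here the source's input is

$$Z_0=\begin{bmatrix}X^\top&x_q\\y^\top&\beta_0^\top x_q\end{bmatrix}.$$

**Theorem 4.1.** *Every measurable real function $h$ satisfies*

$$\mathbb E\big(h(Z_0)-\beta_1^\top x_q\big)^2\ge\eta^2Nd(d-1).$$

Taking $h=c\,f(\cdot)_{[-1,-1]}$ for any $c\in\mathbb R$ gives the source's Theorem 4.2 for all $d\ge2$. The obstruction is that this input reveals only one component of $\beta_0$. Appendix B.2 contains the proof and a layer with zero error at $d=1$.

## 5 A HIDDEN SCRATCHPAD

The source removes overwriting by adding $d$ scratchpad rows. When $d=1$, the rows already present are enough, so its Theorem 3.1 needs some restriction.

**Proposition 5.1.** *For $d=1$, some layer reproduces every GD step on weight prediction under implicit CoT, with no added rows.*

The layer, given in Appendix B.1, has $\rho=1$.

## 6 CONCLUSION AND LIMITATION

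The weight bound comes from a quadratic term that the free parameters cannot remove. The query bound comes from information missing from the input. We leave open the numerical bound at $d=\rho=2$, and we do not claim that Theorem 3.1 is sharp. The source's training guarantees and scratchpad constructions are separate results that we have not revisited.

## A RELATED WORKS

**Chain-of-Thought and Algorithm Simulation.** Von Oswald et al. (2023) implement GD with linear attention, and their GD++ variant also transforms the context. Gatmiry et al. (2024) analyze looped layers. Huang et al. (2025) and Takanami & Pehlevan (2026) study explicit CoT for weight prediction. The closest work is the source, and we know of no other proof of its lower bounds. From it we take the plan of constraining the parameters through the first step and then averaging over $\beta_0$.

**Gaussian Tools.** That adaptive orthogonal measurements of a Gaussian matrix are independent Gaussians is standard. This fact underlies bidiagonal matrix models (Dumitriu & Edelman, 2002) and matrix-vector query lower bounds (Sun et al., 2019; Braverman et al., 2020). Our test polynomials $\psi$ and $\phi$ are, up to scaling, classical Laguerre kernel polynomials (Szegő, 1975). We verify the properties we need directly.

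## B EXPRESSIVITY

### B.1 Weight Prediction

**Proof of Theorem 3.1.**

*Step 1: the parameters.* The hypothesis is a polynomial identity, so we may set all examples to zero except $a=(x,y,0)$. With $z=(\beta_0,0,1)$, it reads

$$(Va)_j\,(a^\top Wz)=\eta\,x_j\,(y-x^\top\beta_0),\qquad j\le d.$$

The polynomial $y-x^\top\beta_0$ is irreducible and involves $\beta_0$, so $(Va)_j$ is a nonzero multiple of $x_j$. The multiple is the same for all $j$, since the factor $a^\top Wz$ is common. Rescaling $(V,W)$ to $(V/\nu,\nu W)$ preserves $f$, so we may take this multiple to be $1$. Then

$$V=\begin{bmatrix}I&0&*\\ b^\top&v&*\\ c^\top&*&*\end{bmatrix},\qquad 
W=\begin{bmatrix}-\eta I&*&0\\0&*&\eta\\ *&*&*\end{bmatrix}.\tag{2}$$

Fix a unit vector $\xi\in\mathbb R^d$ orthogonal to $b$ and $c$. For some scalars $\alpha,\alpha'$,

$$V^\top\xi=\xi+\alpha e,\qquad W\xi=-\eta(\xi+\alpha'e).$$

Given the data, $\xi^\top\Delta$ is affine in $\beta_0$. Write $-\eta F$ for its derivative in the direction $\xi$. Averaging over $\beta_0$ gives $\mathbb E(\xi^\top\Delta)^2\ge\eta^2\,\mathbb EF^2$. There are $d-\rho$ orthonormal choices of $\xi$, so it suffices to prove

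$$\mathbb EF^2\ge\eta^2N(N+2).\tag{3}$$

*Step 2: reduction to the quadratic term.* Put $r=V^\top e$, $u=G\xi$ and $w=Gr$. Since $Ge=0$, for every scalar $\tau$,

$$M\xi=\xi-\eta Vu,\qquad M^\top(\xi+\tau e)=\xi+\tau e+W^\top(u+\tau w).$$

The second pass adds $VMGM^\top WMz$ to the last column. The $\xi$-component of this increment has derivative $(GM^\top V^\top\xi)^\top M^\top WM\xi$. The corresponding derivative of $\beta_2-\beta_1$ is $-\eta(u^\top\xi-\eta\|Pu\|^2)$. Subtracting gives

$$\begin{aligned}F={}&\big[u+GW^\top(u+\alpha w)\big]^\top\big[\xi+W^\top(u+\alpha'w)+WVu+W^\top GV^\top WVu\big]\\&-u^\top\xi+\eta\|Pu\|^2.\end{aligned}$$

The linear term cancels. Hence $F=F_2+F_3+F_4$, where $F_j$ is homogeneous of degree $j$ in $G$, and

$$F_2=2u^\top Wu+u^\top WVu+\eta\|Pu\|^2+(\alpha+\alpha')\,w^\top Wu.$$

In $F$, the matrix $G$ is applied to only four vectors: $\xi$, $r$, $W^\top(u+\alpha w)$ and $V^\top WVu$. Put $m=N+d$. Lemma C.1, applied to the nonzero block of $G$, gives

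$$\mathbb EF^2\ge\frac{8\,\mathbb EF_2^2}{(4m+10)(4m+12)}\ge\frac{\mathbb EF_2^2}{2(m+2)(m+4)}.\tag{4}$$

*Step 3: the quadratic term is large.* Put $p=We_y$. By (2), vectors $a,a'$ with last coordinate zero satisfy

$$a^\top Wa'=-\eta\,a^\top Pa'+(p^\top a)a'_y,\qquad a^\top We=\eta a_y,$$

$$Va=Pa+(b^\top a+va_y)e_y+(r^\top a)e.$$

Let $s=\|X\xi\|^2$. Since $\xi^\top w=r^\top u$ and $r\perp\xi$, we can write $u=s\xi+u'$ and $w=(r^\top u')\xi+w'$ with $u',w'\perp\xi$. Substituting gives

$$F_2=-2\eta\|Pu\|^2+(b^\top u)(p^\top u)+u_y\,\lambda(u)+O,\tag{5}$$

where $\lambda$ is a fixed linear form and $O=(\alpha+\alpha')(w'^\top Wu'-\eta s\,r^\top u')$. Reflecting every $x_i$ across $\xi^\perp$ preserves the law of the data, fixes $s$ and $w'$, and negates $u'$. So $O$ is odd under this reflection.

Conditioning on $X\xi$ shows that $u'=\sqrt s\,g$. Here $g$ is standard Gaussian on the $d$-dimensional space $\{\xi,e\}^\perp$ and is independent of $s\sim\chi^2_N$. Let $\gamma$ be the projection of $g$ onto $\mathrm{span}(e_y,b)$, a space of dimension $k\le2$, and put $t=s+\|g-\gamma\|^2$. Then

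$$\|Pu\|^2=st+s(\|\gamma\|^2-\gamma_y^2),\qquad b^\top u=\sqrt s\,b^\top\gamma,\qquad u_y=\sqrt s\,\gamma_y.$$

Thus (5) becomes $F_2=-2\eta st+Q+O$, where, given $(s,g-\gamma)$, the term $Q$ is a polynomial in $\gamma$ of degree at most two with no constant term.

The function $\psi=1+(k-\|\gamma\|^2)/2$ has mean $1$ and second moment $1+k/2\le2$. It is orthogonal to all monomials of degree one or two in $\gamma$. For squares this follows from $\mathbb E[\gamma_i^2\|\gamma\|^2]=k+2$, and for the others from symmetry. Also, $st\psi$ is even under the reflection. Therefore

$$\mathbb E[F_2\,st\psi]=-2\eta\,\mathbb E(st)^2,\qquad \mathbb E(st\psi)^2\le2\,\mathbb E(st)^2.$$

Weighting the $\chi^2_N$ density by $s^2$ gives $N(N+2)$ times the $\chi^2_{N+4}$ density, under which $t\sim\chi^2_{m-k+4}$. By Cauchy–Schwarz,

$$\mathbb EF_2^2\ge2\eta^2\,\mathbb E(st)^2=2\eta^2N(N+2)(m-k+4)(m-k+6).$$

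Since $k\le2$, this and (4) give (3). ∎

**Proof of Proposition 3.2.** By (2) and $d\ge2$, there are nonzero $\xi,\zeta\in\mathbb R^d$ with $V^\top\xi=\xi$ and $W\zeta=-\eta\zeta$. Keep a single example $(x,0,0)$, so that $G=xx^\top$. The part of the derivative of $\xi^\top\Delta$ along $\zeta$ that is quadratic in $G$ equals

$$-\eta\,\xi^\top G(W+W^\top+WV+\eta I)G\zeta=\eta(\xi^\top x)(\zeta^\top x)\big(2\eta\|x\|^2-(p^\top x)(b^\top x)\big).$$

The last factor is nonzero at any nonzero $x\perp b$. So $\Delta$ is a nonzero polynomial, and its Gaussian second moment is positive. ∎

**Proof of Proposition 5.1.** Let $\mathbf 1=(1,1,1)^\top$ and take

$$V=\mathbf 1\,(1,0,-1),\qquad W=\eta\begin{bmatrix}-1&0&0\\0&-1&1\\1&1&-1\end{bmatrix}.$$

Each pass adds a multiple of $\mathbf 1$ to each column. Since $V\mathbf 1=0$ and $\mathbf 1^\top W=0$, the values $Va_i=x_i\mathbf 1$ and the keys $a_i^\top W=\eta(-x_i,-y_i,y_i)$ never change. The last column always has the form $(\beta,\delta,1+\delta)$. A pass adds $\eta\sum_ix_i(y_i-x_i\beta)\,\mathbf 1$ to it, which is the GD step in its first entry. ∎

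### B.2 Query Prediction

**Proof of Theorem 4.1.** Let $\Pi$ be the projection onto $x_q^\perp$. Given $Z_0$, the vector $\Pi\beta_0$ is standard Gaussian on $x_q^\perp$. The target $\beta_1^\top x_q$ is a function of $Z_0$ minus $\eta(\Pi\beta_0)^\top Sx_q$. Hence every predictor has mean squared error at least

$$\mathbb E\,\mathrm{Var}(\beta_1^\top x_q\mid Z_0)=\eta^2\,\mathbb E\|\Pi Sx_q\|^2=\eta^2\,\mathbb E\|x_q\|^2\sum_{j=2}^d\mathbb ES_{j1}^2=\eta^2d(d-1)N.$$

The second equality rotates $x_q$ onto the first axis. The third holds because $S_{j1}$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^N$. ∎

For $d=1$, take

$$V=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad W=\begin{bmatrix}0&-\eta\\\eta&0\end{bmatrix}.$$

The output is $\beta_0x_q+\eta\sum_ix_i(y_i-x_i\beta_0)x_q=\beta_1x_q$. So the source's query bound requires $d\ge2$.

## C SUPPLEMENTARY LEMMA

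**Lemma C.1.** *Let $G=AA^\top$, where $A\in\mathbb R^{(d+1)\times N}$ has independent standard Gaussian entries. Let $q_1,q_2$ be fixed vectors, and let $q_3,q_4$ be fixed linear functions of $(Gq_1,Gq_2)$. For $j=2,3,4$, let $F_j$ be a polynomial in $Gq_1,\dots,Gq_4$ that is homogeneous of degree $j$ in $G$. Then, with $n=4(N+d)$,*

$$\mathbb E(F_2+F_3+F_4)^2\ge\frac{8\,\mathbb EF_2^2}{(n+10)(n+12)}.$$

**Proof.** A product $Gq$ is determined by $N+d$ successive linear measurements of $A$. First measure the entries of $A^\top q$. Then measure $A(A^\top q)$ in a basis of $q^\perp$ chosen from the direction of $q$. The remaining component is known from $q^\top Gq=\|A^\top q\|^2$.

So the $F_j$ are determined by at most $n$ measurements $\langle A,U\rangle$. Each matrix $U$ is chosen from earlier outcomes, and changes only by a positive factor when $A$ is replaced by $\tau A$ with $\tau>0$. Orthonormalize these matrices as they arise, skipping dependent ones. Continue through the coordinate matrices in a fixed order until there are $n'=\min\{n,N(d+1)\}$ measurements. The claimed bound decreases in $n$, so it suffices to prove it with $n'$, which we rename $n$.

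Given the earlier outcomes, $A$ is still standard Gaussian in the unmeasured directions. The outcomes therefore form a standard Gaussian vector $\omega\in\mathbb R^n$, and $\omega(\tau A)=\tau\omega(A)$. By homogeneity, $F_j=R^jh_j$, where $R=\|\omega\|^2\sim\chi_n^2$ and $h_j$ is a function of $\omega/\|\omega\|$. In particular, $R$ is independent of $(h_2,h_3,h_4)$.

Let $\phi(R)=(n+10)(n+12)-2(n+12)R+R^2$. The recurrence $\mathbb ER^{i+1}=(n+2i)\,\mathbb ER^i$ gives

$$\mathbb E[R^i\phi]=4(5-i)(6-i)\,\mathbb ER^i.$$

This equals $8\,\mathbb ER^4$ at $i=4$ and vanishes at $i=5,6$. Consequently,

$$\mathbb E[(F_2+F_3+F_4)\,F_2\phi]=8\,\mathbb EF_2^2,\qquad \mathbb E(F_2\phi)^2=8(n+10)(n+12)\,\mathbb EF_2^2.$$

Cauchy–Schwarz finishes the proof. ∎
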